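# A Short Proof of the Deterministic Guarantees for Non-monotone Submodular Maximization under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, Lin, Sun and Zhang showed that a non-negative submodular function can be maximized deterministically within a factor $0.385-O(\varepsilon)$ under a matroid constraint, and $1/e-O(\varepsilon)$ under a knapsack constraint. We give a short proof of both results that imports only the classical exchange property of matroid bases. The main tool is a relaxation of the objective that costs a constant number of queries to evaluate and to which ordinary swap rounding applies. It replaces the rounding theory of the extended multilinear extension. For a matroid of rank $r$ on $n$ elements, we obtain the ratio $0.385$ with $O(nr^2)$ queries, in place of $O_\varepsilon(n^5)$.

## 1 Introduction

A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq\mathcal N$. A standard way to maximize such a function under a constraint is to optimize its multilinear extension and then apply pipage rounding [1, 5] or swap rounding [6]. For non-negative objectives, measured continuous greedy gives the ratio $1/e$ [11]. Buchbinder and Feldman [3] reached $0.385$ by keeping the early greedy steps away from a local optimum. These algorithms are randomized, because they estimate the multilinear extension by sampling.

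On the deterministic side, Chen, Nath, Peng and Kuhnle [10] obtained $0.305-\varepsilon$ for matroids. Buchbinder and Feldman [4] obtained $1/e-\varepsilon$ through the *extended multilinear extension* (EME), the expected value of a union of independently sampled sets. When there are few sets, this expectation can be computed exactly. Chen, Gao, Lin, Sun and Zhang [7] combined the EME with a local optimum to reach $0.385-O(\varepsilon)$, and adapted it to reach $1/e-O(\varepsilon)$ for a knapsack.

Two later papers obtain better ratios by more elaborate arguments. The $0.401$-approximation of [9] adds recursive guides and a derandomized double greedy to the EME framework. The algorithm of [8] approaches the optimal ratio using linear programming duality, a Gaussian coupling of nested random sets, and a deterministic rounding step of its own.

Much of the work behind the matroid results of [7, 9] lies in a rounding theorem that both quote from [4]. That procedure gives an element a private coin before changing its probability. Each new coin doubles the cost of evaluating the EME, so the procedure must recurse carefully on tight sets of the matroid polytope to keep few coins in use. Its bound is $O(n^5\log^2 n)$ independence queries. This suggests a question.

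*Can the fractional solution be rounded without ever adding a random variable?*

**Our Contribution.** It can. We replace the coin of each sampled set by a random arrival time, and control the probability of an element by moving its deadline. An element that arrives later finds fewer other elements present, so its marginal value is larger. This is the convexity that swap rounding needs. We obtain the following forms of Theorems 1 and 2 of [7], where $O$ denotes an optimal feasible set.

**Theorem 1.** *Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, and let $\mathcal M$ be a matroid of rank $r\ge1$ on $\mathcal N$. A deterministic algorithm finds an independent set of value at least $0.385\,f(O)$ using $O(nr^2)$ value and independence queries.*

**Theorem 2.** *Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, $w:\mathcal N\to\mathbb R_{\ge0}$, $B\ge0$ and $\varepsilon>0$. A deterministic algorithm finds a set of weight at most $B$ and value at least $(1/e-4\varepsilon)f(O)$ using $O_\varepsilon(n^{\varepsilon^{-2}})$ queries.*

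| Reference | Ratio | Stated query bound | Rounding |
|---|---|---|---|
| [4] | $1/e-\varepsilon$ | $O_\varepsilon(n^5\log^2n)$ | recursive pipage for the EME |
| [7] | $0.385-O(\varepsilon)$ | $O_\varepsilon(n^5)$ | quoted from [4] |
| [9] | $0.401$ | polynomial | quoted from [4] |
| [8] | optimal ratio $-\,\varepsilon$ | $n^{O_\varepsilon(1)}$ | from distributions of polynomial support |
| Theorem 1 | $0.385$ | $O(nr^2)$ | merging bases by swaps |

*Table 1: Deterministic algorithms for a matroid constraint.*

The new ingredient is Lemma 5, which serves both constraints. We also arrange the greedy phase so that its recurrences follow from one elementary inequality. As a result, the proof does not need the EME calculus, the Lovász extension bound, the initial $0.305$-approximation, or the imported recurrence solution used in [7]. The knapsack proof needs neither small weights nor a reduced budget.

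The optimization strategy is inherited. The two-phase schedule and its constant are from [3], the local search inequality is from [13], and the recurrences for a discrete guide follow [10]. The Split procedure is from [4], its density version is from [7], and partial enumeration follows [15]. Rounding by comparing the two ends of an exchange is standard [1, 6, 12]. Convexity from a shared random threshold also underlies the Lovász extension [14].

**Organization.** Section 2 proves the two lemmas common to both constraints. Section 3 proves Theorem 1, Section 4 proves Theorem 2, and Section 5 concludes.

## 2 Preliminary

Let $n=|\mathcal N|$ and $f(A\mid S)=f(A\cup S)-f(S)$. We write $S+u$ and $S-u$ for insertion and deletion, and $\mathbf e_u$ for a unit vector. As in [7], the cost of an algorithm is its number of oracle queries, and arithmetic is exact. For a submodular $g$, any set $A$, and disjoint sets $T_1,\dots,T_k$, telescoping gives

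$$\sum_j g(T_j\mid A)\ \ge\ g(T_1\cup\dots\cup T_k\mid A).\tag{1}$$

**Tables.** Fix an integer $\ell\ge3$ and put
$$m=\ell^3,\qquad p=\frac1{m+\ell},\qquad q=1-p.$$
A *row* is a list of $\ell$ disjoint, possibly empty, sets called *cells*. A *table* has rows $0,\dots,m-1$, and $Y_i$ denotes the union of row $i$. Different rows may overlap.

Let each row independently select at most one of its cells, each cell with probability $p$. Let $R_i$ be the union of the cells selected in rows $0,\dots,i-1$, and define
$$g_i(S)=\mathbb E\, f(S\cup R_i).$$
The function $g_i$ is non-negative and submodular, and one value of it costs at most $(\ell+1)^m$ queries. Both algorithms build row $i$ greedily from $g_i$. If row $i$ is $(T_1,\dots,T_\ell)$, its *gain* is $\Gamma_i=\sum_j g_i(T_j\mid\emptyset)$.

**Lemma 3.** *For every set $A$ and every row $i$, we have $g_{i+1}(A)\ge q\,g_i(A)+p\,g_i(A\cup Y_i)\ge q\,g_i(A)$.*

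*Proof.* Apply (1) to the identity $g_{i+1}(A)=g_i(A)+p\sum_jg_i(T_j\mid A)$. ∎

**Lemma 4.** *Let $\mu\ge0$. Suppose that for each row $i$ there is a set $A_i$ with*
$$g_i(A_i\mid T_j)\le\Gamma_i+\mu\quad\text{for every cell }T_j\text{ of that row}.\tag{2}$$
*Then*
$$\mathbb E f(R_m)\ \ge\ \Big(1-\frac2\ell\Big)\sum_{i=0}^{m-1}p\,q^{m-1-i}g_i(A_i)-\mu .$$

*Proof.* By (1) and non-negativity, the average of $g_i(A_i\cup T_j)$ over $j$ is at least $(1-1/\ell)g_i(A_i)$. The average of $g_i(T_j)$ equals $g_i(\emptyset)+\Gamma_i/\ell$. Averaging (2) therefore gives
$$(1+1/\ell)\,\Gamma_i\ge(1-1/\ell)\,g_i(A_i)-g_i(\emptyset)-\mu,$$
and so $\Gamma_i\ge(1-2/\ell)g_i(A_i)-g_i(\emptyset)-\mu$. Hence
$$g_{i+1}(\emptyset)=g_i(\emptyset)+p\,\Gamma_i\ \ge\ q\,g_i(\emptyset)+p\big[(1-2/\ell)g_i(A_i)-\mu\big].$$
Unroll this recurrence, using $g_0(\emptyset)\ge0$ and $\sum_{k\ge0}pq^k=1$. ∎

**Arrival Times.** Fix a finished table and let $U=\bigcup_iY_i$. For $u\in U$, let $k_u$ be the number of cells containing $u$, and let $\bar x_u=k_u/m$. Thus $\bar x=\frac1m\sum_i\mathbf 1_{Y_i}$ is the average of the rows.

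Give each of the $m\ell$ cells an independent uniform *time* in $[0,1]$. Let $\tau_u$ be the earliest time of a cell containing $u$. Its distribution function is $F_u(t)=1-(1-t)^{k_u}$, so $F_u(\tau_u)$ is uniform on $[0,1]$. Put $\delta=1/(m+1)$ and $a_u=F_u(\delta)/\bar x_u$. Since $F_u(\delta)\le k_u\delta$, we have $0<a_u\le1$. For $x\in[0,1]^U$ define
$$X(x)=\{u\in U: F_u(\tau_u)<a_ux_u\},\qquad \Phi(x)=\mathbb E\,f(X(x)).$$
In words, $u$ is present if it arrives before a deadline, which is set so that this has probability $a_ux_u$. The factors $a_u$ make all deadlines equal to $\delta$ when $x=\bar x$.

**Lemma 5.**

*(a) $\Phi(\bar x)\ge(1-1/\ell)\,\mathbb E f(R_m)$.*

*(b) Let $d$ have at most one positive and at most one negative entry, and let $\lambda>0$. If $x+d$ and $x-\lambda d$ lie in $[0,1]^U$, then $\max\{\Phi(x+d),\Phi(x-\lambda d)\}\ge\Phi(x)$.*

*(c) If $x$ has at most $m+2$ distinct entries, then $O_\ell(1)$ queries suffice to compute $\Phi(x)$ and to find a subset of $\{u:x_u>0\}$ of value at least $\Phi(x)$.*

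*Proof.* (a) Call a cell *early* if its time is below $\delta$. Then $X(\bar x)$ is the union of the early cells. With probability at least $1-m\ell^2\delta^2\ge1-1/\ell$, no row has two early cells. Conditioned on this event the rows are still independent. Within a row, the odds of a given cell being early against no cell being early are $\delta/(1-\delta)=1/m$. So each cell is early with conditional probability $1/(m+\ell)=p$, and $X(\bar x)$ is conditionally distributed as $R_m$. The claim follows because $f\ge0$.

(b) Fix $u$. The set $X(x)-u$ does not depend on $x_u$. Define
$$\sigma_u(z)=\mathbb E\big[\,f(u\mid X(x)-u)\ \big|\ F_u(\tau_u)=z\,\big].$$
We claim that $\sigma_u$ is non-decreasing. Given $\tau_u=t$, the times can be generated from independent uniform variables $\xi_C\in[0,1]$, one per cell $C$, as follows. A uniformly random cell containing $u$ gets time $t$. Every other cell $C$ containing $u$ gets $t+(1-t)\xi_C$, and every remaining cell $C$ gets $\xi_C$. All these times are non-decreasing in $t$. So $X(x)-u$ can only shrink as $t$ grows, and submodularity proves the claim.

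Put $c_u=a_u\sigma_u(a_ux_u)$. For $h$ of either sign with $x_u+h\in[0,1]$, the claim gives
$$\Phi(x+h\mathbf e_u)-\Phi(x)=\int_{a_ux_u}^{a_u(x_u+h)}\sigma_u(z)\,dz\ \ge\ h\,c_u .\tag{3}$$
Write $d=d^+-d^-$, where $d^+$ and $d^-$ are its positive and negative parts. Each has at most one non-zero entry. The sets $X(x+d)$ and $X(x)$ have union $X(x+d^+)$ and intersection $X(x-d^-)$. By submodularity and (3),
$$\Phi(x+d)\ \ge\ \Phi(x+d^+)+\Phi(x-d^-)-\Phi(x)\ \ge\ \Phi(x)+\langle c,d\rangle .$$
The same bound holds for $-\lambda d$, and one of $\langle c,d\rangle$ and $\langle c,-\lambda d\rangle$ is non-negative.

(c) The deadline $F_u^{-1}(a_ux_u)$ depends only on $(k_u,x_u)$. So there are at most $m(m+2)$ deadlines, and they cut $[0,1]$ into at most $(m+1)^2$ intervals. The set $X(x)$ is determined by the interval in which each time falls. It therefore has at most $(m+1)^{2m\ell}$ outcomes, with explicit probabilities. Query them all. Their weighted average is $\Phi(x)$, and the best one is the required subset. ∎

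## 3 Matroid Constraints

**Dummy elements.** As in [4, 7], add a set $D$ of $r$ elements that $f$ ignores. Call $S$ independent if $|S|\le r$ and $S\setminus D$ is independent in $\mathcal M$. This is a truncated direct sum of matroids, hence a matroid. Every independent set can be padded with dummies to a base. Dummies are deleted from the output.

The only result we import is the following.

**Lemma 6** (Brualdi [2]). *Let $A$ and $T$ be bases of a matroid.*

*(a) There is a bijection $\pi:A\to T$, equal to the identity on $A\cap T$, such that $T-\pi(o)+o$ is a base for all $o\in A$.*

*(b) For each $u\in A\setminus T$ there is $v\in T\setminus A$ such that $A-u+v$ and $T-v+u$ are both bases.*

Take $\ell$ to be a large constant divisible by $3$, and put $s=m/3$. The three subroutines below are defined in the following subsections.

> **Algorithm 1.**
> 1. Find a set $Z$ by local search.
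> 2. For $i=0,\dots,m-1$, let row $i$ be $\mathrm{Split}(g_i,Z)$ if $i<s$, and $\mathrm{Split}(g_i,\emptyset)$ otherwise.
> 3. Round the table to an independent set $S$.
> 4. Return the better of $S$ and $Z$.

### 3.1 Discrete Local Search

**Lemma 7.** *With $O(nr^2)$ queries one can find an independent set $Z$, without dummies, such that every independent $A$ satisfies*
$$f(Z\cup A)+f(Z\cap A)\le2f(Z)+f(O)/1000 .$$

*Proof.* Start from the base $D$ and take $1000r$ steps. Each step moves to the best base obtainable by at most one swap, at a cost of $O(nr)$ queries. Let $Z$ be the base at the start of the step with the smallest improvement. All values lie in $[0,f(O)]$, so no swap improves $Z$ by more than $f(O)/(1000r)$.

Pad $A$ to a base and take $\pi:A\to Z$ from Lemma 6(a). By submodularity,
$$f(Z\cup A)-f(Z)\le\sum_{o\in A\setminus Z}f\big(o\mid Z-\pi(o)\big),$$
$$f(Z\cap A)-f(Z)\le-\sum_{o\in A\setminus Z}f\big(\pi(o)\mid Z-\pi(o)\big).$$
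The right sides add up to $\sum_{o\in A\setminus Z}\big[f(Z-\pi(o)+o)-f(Z)\big]\le f(O)/1000$. Finally, delete the dummies from $Z$, which changes no value. ∎

### 3.2 Aided Greedy

The procedure $\mathrm{Split}(g_i,W)$ starts with empty cells $T_1,\dots,T_\ell$, whose union we call $T$. It repeats the following step $r$ times. Among all pairs $(u,j)$ with $u\notin T\cup W$ and $T+u$ independent, it picks one maximizing $g_i(u\mid T_j)$ and adds $u$ to $T_j$. This takes $O_\ell(nr)$ queries.

**Lemma 8.** *If $W$ contains no dummies, then the final $T$ is a base disjoint from $W$. Moreover, (2) holds with $\mu=0$ for every independent $A_i$ disjoint from $W$.*

*Proof.* Let $\gamma(u)$ be the marginal value with which $u$ was added, so that $\Gamma_i=\sum_{u\in T}\gamma(u)$. An unused dummy is available at every step. Hence all $r$ steps can be made, and $\gamma\ge0$.

Pad $A_i$ to a base and take $\pi:A_i\to T$ from Lemma 6(a). When $\pi(o)$ was added, $o$ was eligible for every cell. Cells only grow, so at the end $g_i(o\mid T_j)\le\gamma(\pi(o))$ for all $o\in A_i\setminus T_j$. Summing over these $o$ and using (1) gives $g_i(A_i\mid T_j)\le\Gamma_i$. ∎

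### 3.3 Rounding

**Lemma 9.** *If every $Y_i$ is a base, then $O_\ell(r^2)$ queries suffice to find an independent set of value at least $(1-1/\ell)\,\mathbb E f(R_m)$.*

*Proof.* We run swap rounding [6] on copies of the bases $Y_i$, keeping the function $\Phi$ fixed. Start with $I=Y_0$. In stage $i=1,\dots,m-1$, the current point is
$$x=\frac1m\Big(i\,\mathbf 1_I+\sum_{k\ge i}\mathbf 1_{Y_k}\Big).$$
Initially $x=\bar x$. While $I\ne Y_i$, use $O(r)$ independence queries to find $u\in I\setminus Y_i$ and $v\in Y_i\setminus I$ as in Lemma 6(b). Replacing $Y_i$ by $Y_i-v+u$ moves $x$ by $d=(\mathbf e_u-\mathbf e_v)/m$. Replacing $I$ by $I-u+v$ moves it by $-i\,d$. Make the replacement that gives the larger $\Phi$.

By Lemma 5(b), $\Phi$ does not decrease. By Lemma 5(c), the comparison costs $O_\ell(1)$ queries, since all entries are multiples of $1/m$. Either replacement reduces $|I\setminus Y_i|$ by one, so a stage has at most $r$ steps. It ends with $I=Y_i$, so the next stage starts at the same point.

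After the last stage, $x=\mathbf 1_I$ for a base $I$. Lemma 5(c) gives a subset of $I$ of value at least $\Phi(\mathbf 1_I)\ge\Phi(\bar x)$, and Lemma 5(a) finishes the proof. ∎

### 3.4 Proof of the Main Result

*Proof of Theorem 1.* The rank can be found with $n$ queries. For constant $\ell$, Algorithm 1 then uses $O(nr^2)$ queries, and both of its candidates are independent. Put $\alpha=f(O\cap Z)$ and $\beta=f(O\cup Z)$. Lemma 7, with $A=O$ and with $A=O\cap Z$, gives
$$\alpha+\beta\le2f(Z)+f(O)/1000,\qquad\alpha\le f(Z)+f(O)/1000.\tag{4}$$

By Lemma 8, we may apply Lemma 4 with $\mu=0$, taking $A_i=O\setminus Z$ for $i<s$ and $A_i=O$ for $i\ge s$. We now bound $g_i(A_i)$.

Let $A$ be either $O$ or $O\setminus Z$. For any set $Q$ disjoint from $Z$, submodularity and non-negativity give $f(A\cup Q)\ge f(A)-f(A\cup Z)=f(A)-\beta$. The first $s$ rows avoid $Z$, so $g_i(A\cup Y_i)\ge f(A)-\beta$ for $i<s$. Lemma 3 and induction now give $g_i(A)\ge f(A)-(1-q^i)\beta$ for $i\le s$. We also have $f(O\setminus Z)\ge f(O)-\alpha$, and $g_{i+1}(O)\ge q\,g_i(O)$ for all $i$. Therefore
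$$g_i(A_i)\ \ge\ \begin{cases}f(O)-\alpha-(1-q^i)\beta,& i<s,\\[2pt] q^{i-s}\big(f(O)-(1-q^s)\beta\big),& i\ge s.\end{cases}$$

Substituting in Lemma 4 and applying Lemma 9, we obtain
$$\begin{aligned}\frac{f(S)}{(1-1/\ell)(1-2/\ell)}\ \ge\ &(q^{m-s}-q^m)\big(f(O)-\alpha-\beta\big)+sp\,q^{m-1}\beta\\&+(m-s)p\,q^{m-1-s}\big(f(O)-(1-q^s)\beta\big).\end{aligned}$$
The coefficients of $f(O)$, $\alpha$ and $\beta$ depend only on $\ell$. As $\ell\to\infty$, we have $mp\to1$ and $q^m\to e^{-1}$. In the limit the right side becomes
$$\Big(\tfrac53e^{-2/3}-e^{-1}\Big)f(O)-\Big(e^{-2/3}-e^{-1}\Big)\alpha-\Big(\tfrac53e^{-2/3}-2e^{-1}\Big)\beta .$$
The three constants are $0.48781\ldots$, $0.14553\ldots$ and $0.11993\ldots$. So for a large enough absolute constant $\ell$,
$$f(S)\ \ge\ 0.4877f(O)-0.1456\,\alpha-0.12\,\beta .$$
Add $0.12$ times the first inequality of (4) and $0.0256$ times the second. This gives
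$$f(S)+0.2656f(Z)\ \ge\ 0.4875f(O).$$
Since $0.4875/1.2656>0.385$, the better of $S$ and $Z$ has value at least $0.385f(O)$. ∎

## 4 Knapsack Constraints

The same table works for a knapsack. Building a row and rounding each lose at most one element, so we first make all marginal values small. Write $w(S)=\sum_{u\in S}w(u)$.

> **Algorithm 2.** For every $E$ with $|E|\le\ell$ and $w(E)\le B$:
> 1. Put $\mu=f(E)/\ell$. Form the *residual instance*, with ground set $\{u\notin E:f(u\mid E)\le\mu\}$, objective $f_E(S)=f(E\cup S)$, and budget $B'=B-w(E)$.
> 2. Build a table for $f_E$, row by row, with DensitySplit.
> 3. Round the table to a set $S_E$.
>
> Return the best of all the sets $E$ and $E\cup S_E$.

In this section, $g_i$ and $\Phi$ are defined from $f_E$. By submodularity and $\mu\ge0$, every marginal value of a residual element under $f_E$ is at most $\mu$. The same therefore holds under $g_i$.

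### 4.1 Enumerate Elements

**Lemma 10.** *For some enumerated $E\subseteq O$, the set $O\setminus E$ is feasible in the residual instance.*

*Proof.* If $|O|\le\ell$, take $E=O$. Otherwise build $E$ in $\ell$ steps, each adding a remaining element of $O$ of largest marginal value. These $\ell$ marginal values sum to at most $f(E)$. By submodularity, each is at least $f(o\mid E)$ for every $o\in O\setminus E$. Hence $f(o\mid E)\le\mu$. Clearly $w(O\setminus E)\le B'$. ∎

### 4.2 Density Greedy

DensitySplit builds row $i$ from empty cells $T_1,\dots,T_\ell$, with union $T$. For $u\notin T$, let $\gamma(u)=\max_jg_i(u\mid T_j)$. Among such elements with $\gamma(u)>0$, pick one of largest density $\gamma(u)/w(u)$, where zero weight means infinite density. Stop if there is none, or if $w(T+u)>B'$. Otherwise add $u$ to a cell attaining the maximum, freeze the value $\gamma(u)$, and repeat. This takes $O_\ell(n^2)$ queries and keeps $w(T)\le B'$.

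**Lemma 11.** *The resulting row satisfies (2) for every $A_i$ that is feasible in the residual instance.*

*Proof.* Let $\rho$ be the density of the element that did not fit, or $0$ if there was no such element. It is finite, because elements of zero weight always fit. The values $\gamma(u)$ never increase. So at the end $\gamma(u)\ge\rho w(u)$ for $u\in T$, and $\gamma(u)\le\rho w(u)$ for $u\notin T$. Also $g_i(u\mid T_j)\le\gamma(u)$ for all $u$ and $j$. Thus
$$g_i(A_i\mid T_j)\le\sum_{u\in A_i}\gamma(u)\le\rho B'+\sum_{u\in T}\big(\gamma(u)-\rho w(u)\big)=\Gamma_i+\rho\big(B'-w(T)\big).$$
If an element $v$ did not fit, the last term is at most $\rho w(v)=\gamma(v)\le\mu$. Otherwise it is zero. ∎

### 4.3 Rounding

**Lemma 12.** *With $O_\ell(n)$ queries one can find $S_E$ with $w(S_E)\le B'$ and $f_E(S_E)\ge(1-1/\ell)\,\mathbb E f_E(R_m)-\mu$.*

*Proof.* Start at $x=\bar x$, which satisfies $\sum_uw(u)x_u\le B'$. Move each fractional coordinate of zero weight to $0$ or $1$, whichever gives the larger $\Phi$.

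While two fractional coordinates $u,v$ remain, consider the line through $x$ in the direction $w(v)\mathbf e_u-w(u)\mathbf e_v$. Move to the better endpoint of its intersection with $[0,1]^U$. This preserves the weight and makes one of $x_u,x_v$ integral. If the other stays fractional, use it in the next pair.

By Lemma 5(b), $\Phi$ never decreases. At every point evaluated, all entries but at most one are multiples of $1/m$, so Lemma 5(c) applies.

If a fractional coordinate is left, set it to $0$. This deletes at most one element from $X(x)$, so $\Phi$ drops by at most $\mu$. Now $x$ is the indicator vector of a set of weight at most $B'$. Parts (c) and (a) of Lemma 5 give the required subset. ∎

### 4.4 Proof of the Main Result

*Proof of Theorem 2.* We may assume $\varepsilon\le1/3$, since otherwise the empty set suffices. Let $\ell=\lceil1/\varepsilon\rceil$. Every candidate of Algorithm 2 is feasible. The algorithm uses $O_\ell(n^{\ell+2})$ queries, and $\ell+2\le1/\varepsilon+3\le\varepsilon^{-2}$.

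Take $E$ from Lemma 10, and let $A_i=O\setminus E$ for all $i$. Lemma 3 gives $g_i(A_i)\ge q^if(O)$. We have $mp\ge1-1/\ell$ and $q^{m-1}\ge(1-1/m)^{m-1}\ge1/e$. By Lemmas 11 and 4,
$$\mathbb E f_E(R_m)\ \ge\ (1-2/\ell)\,mp\,q^{m-1}f(O)-\mu\ \ge\ (1-3/\ell)\,f(O)/e-\mu .$$
Since $E$ is feasible, $\mu\le f(O)/\ell$. Lemma 12 now yields
$$f(E\cup S_E)\ \ge\ (1-4/\ell)\,f(O)/e-2f(O)/\ell\ \ge\ (1/e-4\varepsilon)f(O).\qquad∎$$

## 5 Conclusion

Both guarantees of [7] follow from a greedy table and one convexity lemma. Once the coins of the table are viewed as arrival times, the classical rounding procedures run deterministically with a fixed number of random variables.

As in [4, 7], the hidden constants are far too large for practical use. One evaluation of $\Phi$ may cost $2^{O(\ell^4\log\ell)}$ queries, against $2^{\varepsilon^{-4}}$ for the EME in [7], where $\ell$ plays the role of $1/\varepsilon$. It would be interesting to reduce this cost, and to find equally short proofs of the stronger ratios in [8, 9].
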